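# Context-specific independence ideals beyond balanced CStrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the CStrees whose prime ideal is generated by context-specific independence statements and keeps this property when outcomes of the variables are duplicated or deleted. These trees, which we call quasi-balanced, are described by three conditions on immoralities and induced cycles. Their ideals are generated by the saturated statements of moralized ancestral subgraphs of context DAGs, and their coordinate rings are normal and Cohen–Macaulay. This extends the generation theorem of Alexandr, Duarte and Vill from balanced CStrees to the largest possible class closed under these changes of state space.

## 1. Introduction

A CStree model is a set of joint distributions of discrete random variables $X_1,\dots,X_n$ in which the parents of each variable may depend on the values of earlier variables [DS22]. Thus a CStree $\mathcal T$ assigns a directed acyclic graph (DAG) $G_x$, its *local DAG*, to each outcome $x$. Inside the open probability simplex, the model is cut out by the quadrics of its context-specific independence (CSI) statements. These quadrics need not generate the homogeneous prime ideal $P_{\mathcal T}$ of the model.

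Alexandr, Duarte and Vill [ADV22] proved that they do when $\mathcal T$ is balanced. In that case the saturated statements, which involve all the variables, already suffice, and they can be read from moralized context DAGs. Saturated statements give binomials, so a theorem that reaches beyond log-linear models must also use statements about marginal distributions. We determine how far such a theorem extends.

Call a DAG *quasi-perfect* if it satisfies the following two conditions.

- **(Q1)** If $a\to c\leftarrow b$ is an immorality and $c\to d$, then $a\to d$ and $b\to d$.
- **(Q2)** Every induced cycle of length at least four in the skeleton is a square with two sources and two sinks.

Call a CStree *quasi-balanced* if its local DAGs are quasi-perfect and it satisfies a third condition, which compares different local DAGs.

- **(Q3)** If $a\to c\leftarrow b$ is an immorality of $G_x$ and $y$ differs from $x$ only in coordinate $a$, then $b\to c$ in $G_y$.

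A *recoding* of $\mathcal T$ duplicates or deletes outcomes of the variables and retains the local DAGs. For a DAG model, this just means choosing new state spaces. Let $\mathcal J(\mathcal T)$ be the set of statements derivable from the stages by the CSI axioms. Let $\operatorname{Anc}(\mathcal T)\subseteq\mathcal J(\mathcal T)$ consist of the saturated statements of moralized ancestral subgraphs of context DAGs. Precise definitions are in Section 2.

**Theorem 1.1.** *For a CStree $\mathcal T$, the following are equivalent.*

1. *$\mathcal T$ is quasi-balanced.*
2. *$P_{\mathcal T'}=I_{\operatorname{Anc}(\mathcal T')}$ for every recoding $\mathcal T'$ of $\mathcal T$, including $\mathcal T$ itself.*
3. *$P_{\mathcal T'}=I_{\mathcal J(\mathcal T')}$ for every recoding $\mathcal T'$.*
4. *For every recoding $\mathcal T'$, the CSI statements valid in its model cut out the complex variety $V(P_{\mathcal T'})$ as a set.*

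*Every balanced CStree is quasi-balanced, and for such a tree the saturated statements in $\operatorname{Anc}(\mathcal T)$ suffice.*

The last sentence recovers the equality $P_{\mathcal T}=I_{\operatorname{Sat}(\mathcal T)}$ of [ADV22]. The proof has a second consequence.

**Theorem 1.2.** *The homogeneous coordinate ring of a quasi-balanced CStree model is normal and Cohen–Macaulay.*

For balanced trees, Theorem 1.2 follows from [AD19, GMN21]. The closest earlier work on non-saturated generators concerns DAG models, where (Q3) is vacuous. Garcia, Stillman and Sturmfels studied all networks on four variables and on five binary variables [GSS05]. Sinnott classified five-node networks by primality for all state spaces [Sin06]. Nicklasson found an induced-cycle obstruction when the non-sinks form a perfect DAG [Nic22].

We degenerate the model to a toric variety and lift its equations, as in the theory of Sagbi bases [CHV96]. The toric equations are found by connecting fibers [DS98], using the swaps familiar from decomposable models [Dob03]. The main difficulty is that the graph changes from one outcome to another. We handle it by replacing a fiber with a system of lower bounds, which can be simplified one context at a time. For the converse we use tables with vanishing marginals, as in [GSS05], and a parity construction modeled on [GMS06].

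Section 2 fixes notation, and Section 3 compares balanced and quasi-balanced trees. Section 4 contains the combinatorial arguments. The two theorems are proved in Section 5.

## 2. Preliminaries

### 2.1. Notation

Let $\mathcal R=\prod_{k\in[n]}\{0,\dots,d_k-1\}$, with all $d_k\ge2$. A *box* is a set $\{y\in\mathcal R:y_C=x_C\}$, and $C$ is its *fixed set*.

In a DAG, the *family* of $k$ is $\operatorname{fa}(k)=\operatorname{pa}(k)\cup\{k\}$. An *immorality* is a configuration $a\to c\leftarrow b$ with $a,b$ distinct and nonadjacent. The *moral graph* joins any two vertices in a common family. We write $\operatorname{An}(Y)$ for $Y$ together with its ancestors.

A vertex set in an undirected graph is *convex* if it contains every induced path between two of its vertices. Let $\sigma$ be a minimal set separating $a$ from $b$. The components of $a$ and $b$ left after deleting $\sigma$ are *full*: every vertex of $\sigma$ has a neighbor in each. Hence every vertex of $\sigma$ lies on an induced path between any two vertices chosen from these two components. In a chordal graph, it is standard that $\sigma$ is a clique and that each full component has a vertex joined to all of $\sigma$.

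### 2.2. CStrees

We identify a stage with the set of leaves below it. A CStree is then, for each $k$, a partition of $\mathcal R$ into boxes with fixed sets in $[k-1]$. These are the *stages of $X_k$*, and stages of different variables are regarded as distinct. Let $S_k(x)$ be the stage of $X_k$ containing $x$, and let $\operatorname{pa}_x(k)$ be its fixed set. These parent sets define $G_x$.

The ideal $P_{\mathcal T}\subseteq\mathbb R[p_x:x\in\mathcal R]$ is the kernel of
$$\psi:\ p_x\longmapsto\tau\prod_{k=1}^n\theta(S_k(x),x_k),\qquad\theta(S,0):=1-\sum_{j\ne0}\theta(S,j),$$
where $\tau$ and the $\theta(S,j)$ with $j\ne0$ are indeterminates. This is the homogeneous version of the map $\psi_{\mathcal T}$ in [ADV22].

Given arbitrary maps $\varphi_k:\{0,\dots,d'_k-1\}\to\{0,\dots,d_k-1\}$ with $d'_k\ge2$, the *recoding* $\mathcal T^\varphi$ has local DAG $G_{\varphi(x)}$ at $x$. It is a CStree, because outcomes that agree with $x$ on $\operatorname{pa}_{\varphi(x)}(k)$ have this same parent set.

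### 2.3. CSI statements

The ideal of $X_A\perp\!\!\!\perp X_B\mid X_C=x_C$ is generated by the $2\times2$ minors of the matrix $(p_{x_Ax_Bx_C+})_{x_A,x_B}$. Here $+$ denotes summation over the other variables. A statement with an ordinary conditioning set stands for all its specializations. For a set $\mathcal C$ of statements, $I_{\mathcal C}$ is the sum of their ideals.

A stage of $X_k$ with context $x_C$ gives the statement $X_k\perp\!\!\!\perp X_{[k-1]\setminus C}\mid X_C=x_C$. The set $\mathcal J(\mathcal T)$ is the closure of these statements under the axioms in [ADV22, §2.5]. All its statements are valid in the model, so $I_{\mathcal J(\mathcal T)}\subseteq P_{\mathcal T}$.

Our *context DAG* $G(x_C)$ is the union of the $G_y$ with $y_C=x_C$. This follows the context-specific graphs of [BFGK96, PNKC15] and avoids computing minimal contexts. The statement $X_A\perp\!\!\!\perp X_B\mid X_C=x_C$ belongs to $\operatorname{Anc}(\mathcal T)$ if, in $G(x_C)$, the family of every vertex of $W=A\cup B\cup C$ lies in $A\cup C$ or in $B\cup C$. Equivalently, $W$ is ancestral and $C$ separates $A$ from $B$ in the moral graph of the subgraph on $W$.

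**Lemma 2.1.** *For every CStree, $\operatorname{Anc}(\mathcal T)\subseteq\mathcal J(\mathcal T)$.*

*Proof.* Write $A_k=A\cap[k]$, and similarly for $B$ and $C$. We derive $X_{A_k}\perp\!\!\!\perp X_{B_k}\mid X_{C_k}=x_{C_k}$ by induction on $k$. Nothing changes if $k\notin W$. Otherwise, say the family of $k$ lies in $A\cup C$.

For each value $u$ of $X_{A_{k-1}}$, the box of $(u,x_{C_{k-1}})$ lies in one stage of $X_k$. Weak union, specialization and decomposition give $X_k\perp\!\!\!\perp X_{B_{k-1}}$ in this context. Absorption and contraction then give
$$X_{A_{k-1}\cup\{k\}}\perp\!\!\!\perp X_{B_{k-1}}\mid X_{C_{k-1}}=x_{C_{k-1}}.$$
If $k\in C$, apply weak union and specialization once more. ∎

## 3. Balanced and quasi-balanced CStrees

Induced subgraphs of quasi-perfect DAGs are quasi-perfect, and recodings of quasi-balanced trees are quasi-balanced. Both facts are immediate from the definitions.

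For a vertex $v$ of the tree, the interpolating polynomial $t(v)$ sums the products of edge labels along all paths from $v$ to a leaf. Here all labels are treated as indeterminates. The tree is *balanced* if $t(v_i)t(w_j)=t(w_i)t(v_j)$ for the children of any two vertices $v,w$ in the same stage.

**Proposition 3.1.** *The local DAGs of a balanced CStree have no immoralities. In particular, the tree is quasi-balanced.*

*Proof.* Suppose $a\to c\leftarrow b$ is an immorality of $G_x$, with $a<b$. Let $v=x_{[b-1]}$, and obtain $w$ by changing coordinate $a$. Then $v$ and $w$ share a stage. Take $i=x_b$ and $j\ne i$. The label $\theta(S_c(x),x_c)$ occurs below $v_i$, but not below $v_j$, $w_i$ or $w_j$. Setting it to $2$ and all other labels to $1$ violates the balance equation.

Thus (Q1) and (Q3) are vacuous. So is (Q2), since a sink of an induced cycle of length at least four gives an immorality. ∎

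**Example 3.2.** Take four binary variables. Let $X_1$ and $X_3$ have no parents, and let $X_2$ have parent $1$. Give $X_4$ the parents $\{2,3\}$ when $x_2=0$, and $\{1,2,3\}$ when $x_2=1$. This tree is quasi-balanced. It is neither balanced nor the tree of a DAG. By Theorem 1.1, its ideal is generated by the minors of
$$X_{\{1,2\}}\perp\!\!\!\perp X_3\qquad\text{and}\qquad X_1\perp\!\!\!\perp X_{\{3,4\}}\mid X_2=0.$$

**Example 3.3.** Take three binary variables, where $X_1$ and $X_2$ have no parents. Give $X_3$ the parents $\{1,2\}$ when $x_1=0$, and $\{1\}$ when $x_1=1$. Up to relabeling, this is [ADV22, Example 2.9]. Both local DAGs are quasi-perfect, but (Q3) fails. The prime ideal contains all three minors of
$$\begin{pmatrix}p_{00+}&p_{100}&p_{101}\\p_{01+}&p_{110}&p_{111}\end{pmatrix},$$
whereas $\mathcal J(\mathcal T)$ supplies only two independent quadrics.

**Remark 3.4.** Recodings are needed for the converse in Theorem 1.1. The DAG with edges $a\to c$, $b\to c$, $c\to d$ violates (Q1), but its independence ideal is prime when all variables are binary [GSS05, Table 1, network 21].

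## 4. Combinatorial properties of quasi-balanced CStrees

### 4.1. Local DAGs

The first lemma says that the families of a quasi-perfect DAG form an acyclic hypergraph in the sense of [BFMY83].

**Lemma 4.1.** *The moral graph of a quasi-perfect DAG is chordal, and each of its cliques lies in a family.*

*Proof.* If either assertion fails, we claim there are distinct vertices $q_1,\dots,q_m$, indexed cyclically with $m\ge3$, such that:

- for each $i$, some family $\operatorname{fa}(v_i)$ meets $\{q_1,\dots,q_m\}$ exactly in $\{q_i,q_{i+1}\}$;
- nonconsecutive $q_i$ are nonadjacent;
- no $\operatorname{fa}(q_j)$ contains three of the $q_i$.

An induced cycle of length at least four in the moral graph has these properties. If instead $K$ is a minimal clique lying in no family, then $|K|\ge3$. Take its last vertex in a topological order, another vertex of $K$ that is not a parent of it, and any third vertex of $K$. Minimality supplies the $v_i$.

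Connect $q_i$ to $q_{i+1}$ by their edge if they are adjacent, and by $q_i\to v_i\leftarrow q_{i+1}$ otherwise. By (Q1), any child of an inserted $v_i$ has both $q_i$ and $q_{i+1}$ as parents, and no other vertex of this cycle does. So the cycle is induced. By (Q2), it is a triangle or a square with two sinks. In the latter case at most one vertex was inserted. In either case some $\operatorname{fa}(q_j)$ contains three of the $q_i$, a contradiction. ∎

For nonadjacent $a,b$ in $G_y$, let $\operatorname{ch}_y(a,b)$ be their set of common children. When it is nonempty, put
$$h_y(a,b)=\bigcap_{s\in\operatorname{ch}_y(a,b)}\operatorname{pa}_y(s).$$

**Lemma 4.2.** *Let $y,y'$ differ only in coordinate $i$.*

1. *In any CStree, $G_y$ and $G_{y'}$ have the same edges at $i$, and only children of $i$ can have different parent sets.*
2. *If (Q3) holds and $u\to c$ lies in exactly one of the two graphs, then $u$ is adjacent to $i$.*
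3. *Let $\mathcal T$ be quasi-balanced. If $h_y(a,b)$ is defined and omits $i$, then $a,b$ remain nonadjacent in $G_{y'}$, with the same sets $\operatorname{ch}(a,b)$ and $h(a,b)$.*

*Proof.* If $i$ is not a parent of $c$ in one of the graphs, then $y$ and $y'$ lie in the same stage of $X_c$. This proves (1). Part (2) is (Q3) applied to $i\to c\leftarrow u$.

For (3), choose $s\in\operatorname{ch}_y(a,b)$ with $i\notin\operatorname{pa}_y(s)$. It has the same parents in both graphs. We claim that parents $u,v$ of $s$ that are nonadjacent in one graph are nonadjacent in both, and have the same common children.

Suppose first that $i$ is a common child of $u,v$. By (1), they are nonadjacent in both graphs. By (Q1), every child of $i$ is their common child in both graphs, and the claim follows from (1).

Suppose now that $i$ is not a common child. Then $i\ne s$, and (Q1) shows that $i$ is not adjacent to $s$. By (Q2) applied to $u,i,v,s$, the vertex $i$ is not adjacent to both $u$ and $v$. Hence $u,v$ are nonadjacent in both graphs, by (1) and (2). Let $c$ be a common child in one graph, and suppose $u\to c$ is missing from the other. Then $i\to c$, and $i$ is adjacent to $u$ and so not to $v$. Thus $v\to c$ persists, and the second graph contains the cycle $u,i,c,v,s$. Its only possible chord joins $c$ and $s$. But (Q1) shows that $s\to c$ forces $u\to c$, while $c\to s$ forces $i\to s$. The cycle is therefore induced, contrary to (Q2). This proves the claim.

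The claim applies to $a,b$, so it remains to compare the sets $h(a,b)$. Let $u\ne a,b$ belong to this set in one graph, and let $c\in\operatorname{ch}(a,b)$. If $u$ is nonadjacent to $a$ or to $b$, the claim gives $u\to c$ in both graphs. Otherwise $u$ is adjacent to both and is not their common child. Then (Q2), applied to $a,u,b,c$, forces $u\to c$ in both graphs. ∎

### 4.2. Samples and demands

Fix $N$. A *sample* is a multiset of $N$ outcomes, called *rows*. A *swap* exchanges the entries of two rows in some set $E\subseteq[n]$. A *demand* $(K,m)$ requires at least $m$ rows in the box $K$. For a finite set $\mathcal D$ of demands, let $F(\mathcal D)$ be the set of samples satisfying them. It is *connected* if any two of its members are linked by swaps within it.

**Lemma 4.3 (Decoupling).** *Let $L$ be a box with fixed set $\sigma$, and write $[n]\setminus\sigma=A\sqcup B$. Let $\mathcal P$ and $\mathcal Q$ be partitions of $L$ into boxes whose fixed sets avoid $B$ and $A$, respectively. Suppose that each box of $\mathcal D_0$ that meets $L$ has fixed set avoiding $A$ or avoiding $B$. For nonnegative integers $m_{PQ}$, put*
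$$\mathcal D=\mathcal D_0\cup\{(P\cap Q,m_{PQ})\}_{P\in\mathcal P,\,Q\in\mathcal Q},$$
$$\mathcal D'=\mathcal D_0\cup\{(P,\textstyle\sum_Qm_{PQ})\}_{P\in\mathcal P}\cup\{(Q,\sum_Pm_{PQ})\}_{Q\in\mathcal Q}.$$
*Then $F(\mathcal D)$ is nonempty if and only if $F(\mathcal D')$ is. If $F(\mathcal D')$ is connected, so is $F(\mathcal D)$.*

*Proof.* Clearly $F(\mathcal D)\subseteq F(\mathcal D')$. A row in $L$ consists of an $A$-part and a $B$-part. A *rematching* permutes the $B$-parts among the rows in $L$. It preserves the count of every box of $\mathcal D'$. For $U\in F(\mathcal D')$, let $F[U]$ consist of its rematchings that lie in $F(\mathcal D)$.

The set $F[U]$ is nonempty. Reserve $\sum_Qm_{PQ}$ of the $A$-parts in each $P$, and $\sum_Pm_{PQ}$ of the $B$-parts in each $Q$. Pair them according to $m$, and pair the rest arbitrarily.

It is also connected. If $m=0$, use transpositions. If $m_{PQ}>0$, choose one $A$-part in $P$ and one $B$-part in $Q$. Any member of $F[U]$ has a row in $P\cap Q$. Exchanging $B$-parts between two rows in $P$, or between two rows in $Q$, preserves the counts of all cells $P'\cap Q'$. At most two such exchanges bring the chosen parts together. Remove that row, decrease $m_{PQ}$ by one, and use induction.

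It remains to link $F[U]$ to $F[U']$ when $U,U'\in F(\mathcal D')$ differ by a swap $x,y\mapsto z,w$ on $E$.

If at most one of these four rows lies in $L$, the unchanged rows in $L$ already meet the demands on all $P$ and $Q$. Rematch them and perform the same swap.

Otherwise the four rows cannot have distinct $\sigma$-parts. After complementing $E$ if necessary and discarding coordinates where $x,y$ agree, we have $E\cap\sigma=\varnothing$. At least one of $x,y$ lies in $L$. Exchange $E\cap A$ first and $E\cap B$ second. We check that the intermediate sample lies in $F(\mathcal D')$. A box whose fixed set avoids $A$ or $B$ has the count it has in $U$ or $U'$. Any other box of $\mathcal D'$ misses $L$, so at most one of the two rows affects its count. If that row belongs to the box both before and after the swap, it also does in between.

By symmetry we may now assume $E\subseteq A$. One or two $A$-parts in $L$ are replaced by new ones. Pair old parts with new parts so that as many as possible stay in the same member of $\mathcal P$. When there are two, both pairings can be realized with the $B$-parts carried along, by exchanging either $E$ or $E\cup B$. Including unchanged parts, the number that stay in $P$ is the smaller of the counts of $P$ in $U$ and $U'$. This is at least $\sum_Qm_{PQ}$. Construct a member of $F[U]$ by reserving only such $A$-parts. The swap takes it to a member of $F[U']$. ∎

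### 4.3. Connectivity

**Proposition 4.4.** *Let $\mathcal T$ be quasi-balanced. For each stage $S$ of each $X_k$ and each $j\ne0$, prescribe the number $\nu(S,j)$ of rows in $S$ with $k$th entry $j$. The set of samples with these counts is connected.*

*Proof.* For every $k$ and $j$, including $j=0$, the data determine the number of rows with $k$th entry $j$. Impose these numbers as *marginal demands*. Impose the $\nu(S,j)$ as *stage demands*. The marginal bounds for each variable sum to $N$, so all these demands hold with equality, and they describe the given set.

Define the *rank* of $\Sigma\subseteq[n]$ to be $\sum_{s\in\Sigma}2^{n-s}$. Rank increases strictly under proper inclusion. It is at least $2^{n-k}$ exactly when $\Sigma$ meets $[k]$.

For $r\ge1$, call a set $e$ *$r$-closed at $y$* if every pair $a,b\in e$ that is nonadjacent in $G_y$ satisfies
$$\operatorname{rank}\operatorname{ch}_y(a,b)\ge r\qquad\text{and}\qquad h_y(a,b)\subseteq e.$$
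A box is $r$-closed if its fixed set is $r$-closed at each of its points. A system has *type $(k,r)$* if it consists of:

- all marginal demands;
- the stage demands of $X_1,\dots,X_k$;
- *auxiliary demands* on $r$-closed boxes with fixed sets in $[k]$.

We start with type $(n,1)$ and apply two reductions. For each, connectivity of the new system implies connectivity of the old. They lead to a system with $k=0$. Such a system constrains only the multiset of entries in each coordinate, so it is connected.

**Reduction I: from $(k,r)$ to $(k-1,r)$, where $r=2^{n-k}$.**

Let an auxiliary box $K$ have fixed set $e\ni k$, with value $j$ at $k$. No common child of $k$ and another vertex lies in $[k]$. Hence $e\setminus\{k\}\subseteq\operatorname{pa}_y(k)$ for all $y\in K$. The box $K'$ obtained by freeing coordinate $k$ is therefore a union of stages of $X_k$.

If $j\ne0$, the count of $K$ is determined by $\nu$. Either the system is infeasible or this demand can be discarded. If $j=0$, the counts of $K$ and $K'$ differ by a constant, so we replace the demand by an equivalent one on $K'$. Nonadjacent $a,b\in e\setminus\{k\}$ have $k$ as a common child, whence $k\notin h_y(a,b)$. Lemma 4.2(3) shows that $K'$ is $r$-closed.

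Now only the marginal and stage demands of $X_k$ involve coordinate $k$. Apply Lemma 4.3 with $L=\mathcal R$ and $B=\{k\}$, partitioning by the stages and by the values of $X_k$. The new auxiliary boxes are the stages of $X_k$, which are $r$-closed by the definition of $h_y$.

**Reduction II: from $(k-1,r)$ to $(k-1,r+1)$, where $2^{n-k}\le r<2^{n-k+1}$.**

Let $\Sigma$ be the set of rank $r$. Its least element is $k$. Let $\Omega$ consist of the outcomes $y$ for which $\Sigma=\operatorname{ch}_y(a,b)$ for some nonadjacent pair. For $y\in\Omega$, condition (Q1) shows that $\Sigma$ contains all children of its members. Let $M_y$ be the moral graph of $G_y-\Sigma$, and put
$$h_y=\bigcap_{s\in\Sigma}\operatorname{pa}_y(s)\subseteq[k-1].$$
Below, *joined*, *clique* and *convex* refer to $M_y$, while *adjacent* refers to $G_y$. Nonadjacent $a,b\in h_y$ satisfy $\operatorname{ch}_y(a,b)\supseteq\Sigma$, with equality exactly when they are not joined.

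Lemma 4.2(1) and (Q3) give the following fact.

> $(*)$ Let $y,y'\in\Omega$ differ only at $i$. If $i\in\Sigma$, then $M_y=M_{y'}$. Otherwise $i$ is joined to the same vertices in both graphs, and both ends of every edge that changes are joined to $i$.

We will shrink sets $g_y\subseteq h_y$, for $y\in\Omega$, while maintaining four properties.

- **(G1)** The set $g_y$ is convex.
- **(G2)** Let $y'$ differ from $y$ only at $i$. If $i\notin g_y$, then $y'\in\Omega$ and $g_{y'}=g_y$. If $i\in g_y$ and some other vertex of $g_y$ is not joined to $i$, then $y'\in\Omega$, $i\in g_{y'}$, and $g_y,g_{y'}$ differ only in vertices joined to $i$.
- **(G3)** If $a,b\in g_y$ are nonadjacent but joined, then $h_y(a,b)\subseteq g_y$.
- **(G4)** At each point $y$ of an auxiliary box, either its fixed set is $(r+1)$-closed, or $y\in\Omega$ and its fixed set equals $g_y$.

Once every $g_y$ is a clique, (G3) and (G4) show that the system has type $(k-1,r+1)$.

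*Initialization.* Take $g_y=h_y$. For (G1), it suffices to show that $\operatorname{pa}_y(s)\setminus\Sigma$ is convex for each $s\in\Sigma$. Otherwise some induced path has its ends in this set and a nonempty interior outside it. In the moral graph of the subgraph of $G_y$ on $([n]\setminus\Sigma)\cup\{s\}$, this path closes to an induced cycle. By Lemma 4.1, the cycle is a triangle contained in a family. That family is not the family of $s$, so the ends were already joined, a contradiction.

The first part of (G2) is Lemma 4.2(3). In the second part, $i$ and a vertex of $h_y$ not joined to it have common children exactly $\Sigma$. This persists by (Q3), and Lemma 4.2(1),(2) give the rest. Property (G3) is immediate.

For (G4), suppose $e\subseteq[k-1]$ is $r$-closed but not $(r+1)$-closed at $y$. It contains a pair $a,b$ with $\operatorname{ch}_y(a,b)=\Sigma$, so $y\in\Omega$ and $h_y\subseteq e$. Any $u\in e\setminus h_y$ is joined to $a$. Indeed, either they are adjacent, or $\operatorname{ch}_y(u,a)$ has rank at least $r$ and differs from $\Sigma$, so it is not contained in $\Sigma$. Likewise $u$ is joined to $b$. This contradicts convexity, and hence $e=h_y$.

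*Choosing a separator.* Suppose some $g_x$ is not a clique. Consider all $x\in\Omega$, all unjoined pairs $a,b\in g_x$, and all minimal sets $\sigma$ separating them in $M_x$. Choose these so that the component $A$ of $a$ in $M_x-\sigma$ is as small as possible. Let $B_0$ be the component of $b$, and put
$$B=[n]\setminus(A\cup\sigma),\qquad L=\{y:y_\sigma=x_\sigma\}.$$

We claim that every $y\in L$ lies in $\Omega$, that $A$ and $B_0$ are full components of $M_y-\sigma$, and that $g_y$ meets both. This holds at $x$. Suppose it holds at $y$, and change one coordinate $i\notin\sigma$. One of the two cases of (G2) applies, since $g_y$ meets two components. By $(*)$, the components and their neighbors in $\sigma$ are unchanged. By (G2), the new set still meets $A$ and $B_0$. This proves the claim. Consequently $\sigma$ is a clique, and $\sigma\subseteq g_y$ by (G1), throughout $L$.

By (G2), within $L$ the set $g_y\cap A$ can change only when a coordinate in $g_y\cap A$ changes. The same holds for $g_y\cap B$. Thus the boxes through the points $y\in L$ with fixed sets
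$$e_y=\sigma\cup(g_y\cap A),\qquad e'_y=\sigma\cup(g_y\cap B)$$
form partitions $\mathcal P$ and $\mathcal Q$ of $L$, respectively. The cell $P\cap Q$ through $y$ has fixed set $g_y$.

*The set $e_y$ is a clique.* Suppose $u,u'\in e_y$ are not joined, and let $\sigma'$ be a minimal set separating them. Since $\sigma$ is a clique, $A\cup\sigma$ is convex, so it contains $\sigma'$. Hence $B_0\cup(\sigma\setminus\sigma')$ is connected in $M_y-\sigma'$. It misses the component of one of the two vertices, say the component $U$ of $u$. Then $U\subseteq A$. Equality would give $\sigma\subseteq\sigma'$ and $u'\in U\cup\sigma'$, which is impossible. This contradicts the choice of $A$.

*Both $e_y$ and $e'_y$ inherit (G3).* Let $u,v$ be a nonadjacent, joined pair in one of these sets. Then $h_y(u,v)\subseteq g_y$. It is a clique, since $u,v$ have a common child outside $\Sigma$. This settles the case where $u$ or $v$ lies outside $\sigma$. Suppose both lie in $\sigma$. Each of $A,B_0$ has a vertex joined to all of $\sigma$. By Lemma 4.1, two families of $G_y-\Sigma$ contain $\sigma$, one meeting $A$ and the other meeting $B_0$. Both are families of common children of $u,v$, and their intersection is $\sigma$. Hence $h_y(u,v)\subseteq\sigma$.

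In particular, $e_y$ is $(r+1)$-closed at $y$.

*Decoupling.* At $y\in L$, the families of vertices in $[k-1]$ are cliques, and so are all $(r+1)$-closed subsets of $[k-1]$. By (G4), a demand box that meets $L$ and fixes coordinates in both $A$ and $B$ must therefore be a cell $P\cap Q$. Apply Lemma 4.3, taking $m_{PQ}$ to be the largest bound on that cell, or zero if there is none. Replace $g_y$ by $e'_y$ for $y\in L$.

Property (G1) persists because an induced path with ends outside $A$ cannot enter $A$. We have checked (G3). Property (G4) holds because the new boxes have fixed sets $e_y$ and $e'_y$.

It remains to check (G2). If $y,y'$ both lie outside $L$, nothing has changed. If both lie in $L$, use the old (G2) and the partition $\mathcal Q$. If exactly one lies in $L$, then $i\in\sigma$. The old (G2) shows that $i$ belongs to $g_y$, and it is not removed, so only the second case can apply. That case persists because all removed vertices are joined to $i$, as they lie in a clique with $\sigma$.

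Each repetition decreases $\sum_y|g_y|$, so the reduction terminates. ∎

## 5. Algebraic characterization

### 5.1. Generators

Let $I_0$ be the kernel of the monomial map
$$\psi_0:\ p_x\longmapsto\tau\prod_{k:\,x_k\ne0}\theta(S_k(x),x_k).$$
Give $p_x$ weight equal to the number of zero entries of $x$, and let $\operatorname{in}(f)$ be the part of $f$ of highest weight. The monomial $\psi_0(p_x)$ is the term of $\psi(p_x)$ of lowest degree in $\theta$. Taking lowest-degree terms in $\psi(f)=0$, for homogeneous $f$, gives
$$\operatorname{in}(P_{\mathcal T})\subseteq I_0.\tag{1}$$

**Lemma 5.1.** *Let $\mathcal T$ be quasi-balanced. Suppose a swap $x,y\mapsto z,w$ gives a nonzero binomial $p_xp_y-p_zp_w\in I_0$. Then this binomial is the initial form of a minor of a statement in $\operatorname{Anc}(\mathcal T)$. If $\mathcal T$ is balanced, the statement can be taken saturated.*

*Proof.* Let $A$ and $B$ be the sets on which $x$ differs from $z$ and from $w$, respectively. They partition the set on which $x$ and $y$ differ. If $x_k\ne0$, then $\theta(S_k(x),x_k)$ divides $\psi_0(p_z)$ or $\psi_0(p_w)$. Hence
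$$x_k\ne0\quad\Longrightarrow\quad\operatorname{fa}_x(k)\text{ avoids }A\text{ or avoids }B.\tag{2}$$
The same holds for $y$.

Proceeding through $k=1,\dots,n$, we divide the remaining coordinates into sets $C$ and $Z$. We maintain the following, as $v$ ranges over the outcomes that agree with $x$ on $C$.

- If $k\notin Z$, the sets $\operatorname{fa}_v(k)$ all lie in $A\cup C$ or all lie in $B\cup C$.
- If $k\in Z$, then $x_k=y_k=0$, and every $\operatorname{pa}_v(k)$ meets both $A$ and $B$.

Suppose this has been done below $k$. Among the vertices below $k$, none in $A$ is adjacent to one in $B$. So if $k$ has a parent in $Z$, condition (Q1) gives it parents in both $A$ and $B$.

We claim that which of $A,B$ the set $\operatorname{pa}_v(k)$ meets is independent of $v$. Change one coordinate $i\notin C$. We may assume that $i$ is a parent of $k$, and then it remains one. If $i\in Z$, both sides are met before and after. If $i\in A$, then $A$ is still met, and the parents in $B$ are unchanged by Lemma 4.2(2). The case $i\in B$ is symmetric.

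If both sides are met, (2) gives $x_k=y_k=0$, and we put $k$ in $Z$. Otherwise $k$ has no parent in $Z$, and we put it in $C$ unless it already lies in $A\cup B$. In that last case $x_k$ or $y_k$ is nonzero, so (2) excludes parents on the opposite side. This completes the construction.

Thus $X_A\perp\!\!\!\perp X_B\mid X_C=x_C$ belongs to $\operatorname{Anc}(\mathcal T)$. With $W=[n]\setminus Z$, its minor
$$p_{x_W+}p_{y_W+}-p_{z_W+}p_{w_W+}$$
has the required initial form, because all four rows vanish on $Z$. Any vertex of $Z$ is the center of an immorality. So $Z=\varnothing$ in the balanced case, by Proposition 3.1. ∎

**Theorem 5.2.** *If $\mathcal T$ is quasi-balanced, then $P_{\mathcal T}=I_{\operatorname{Anc}(\mathcal T)}$ and $\operatorname{in}(P_{\mathcal T})=I_0$. If $\mathcal T$ is balanced, the saturated statements suffice.*

*Proof.* Monomials of degree $N$ correspond to samples. Two have the same image under $\psi_0$ exactly when their counts $\nu(S,j)$ agree. By Proposition 4.4, the ideal $I_0$ is generated by swap binomials. Let $J\subseteq P_{\mathcal T}$ be generated by the minors supplied by Lemma 5.1. Using (1), we obtain
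$$I_0\subseteq\operatorname{in}(J)\subseteq\operatorname{in}(P_{\mathcal T})\subseteq I_0.$$
The homogeneous ideals $J\subseteq P_{\mathcal T}$ therefore have the same Hilbert function and are equal. ∎

### 5.2. Obstructions

Call a table *spurious* for a CStree if it satisfies the minors of all valid CSI statements but lies outside $V(P_{\mathcal T})$.

**Proposition 5.3.** *If some local DAG is not quasi-perfect, then some recoding has a spurious table.*

*Proof.* Constant maps $\varphi_k$ turn $\mathcal T$ into the model of this DAG $G$, with state spaces of our choice. By permuting states, a statement valid in one context is valid in all contexts on the same variables. It is therefore a d-separation, since d-separation is complete for discrete DAG models [Mee95]. Recall that $C$ d-separates $A$ and $B$ exactly when it separates them in the moral graph of the subgraph on $\operatorname{An}(A\cup B\cup C)$ [Lau96].

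We use tables of the form
$$\hat f(x)=f(x_U)\prod_{s\in S}(-1)^{x_s}\prod_{v\notin U\cup S}\mathbf 1[x_v=0],$$
where the variables in $S$ are binary and $U\subseteq\operatorname{An}(S)\setminus S$. A statement omitting a variable in $S$ has zero matrix at $\hat f$. Thus $\hat f$ satisfies all valid statements provided that $f$ satisfies the separation statements of the graph induced on $U$ by the moral graph of $G[\operatorname{An}(S)]$.

Call a nonempty set *headed* if it lies in the family of one of its members.

*Case 1: some proper ancestor $v$ of a vertex $d$ has a nonempty set of parents $Y$ that is neither headed nor contained in $\operatorname{pa}(d)$.* This includes every failure of (Q1).

Choose $a\in Y\setminus\operatorname{pa}(d)$. Give $X_a$ more than $2^{|\operatorname{pa}(d)|}$ states, and make all other variables binary. Take $S=\{d\}$ and $U=\operatorname{An}(d)\setminus\{d\}$. Let $f$ range over products of arbitrary functions on the families of vertices in $U$. These satisfy the required separation statements.

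Put $\mu(E)=\prod_{i\in E}(d_i-1)$, and let $H$ be the sum of $\mu(E)$ over headed subsets of $U$. By the dimension formula for hierarchical models, the closure of the set of these $f$ has dimension $\sum_E\mu(E)$, where $E$ ranges over the subsets of those families, including $\varnothing$. This is at least $1+H+\mu(Y)$.

Counting parameters, the cone over the DAG model on $\operatorname{An}(d)$ has dimension at most
$$1+H+2^{|\operatorname{pa}(d)|}\le1+H+\mu(Y).$$
This cone is irreducible, and its intersection with the hyperplane of tables summing to zero is proper. Hence it cannot contain all the tables $(-1)^{x_d}f$. Marginalization maps $V(P_G)$ into this cone, so some $\hat f$ is spurious.

*Case 2: Case 1 does not apply.* Then some induced cycle $\Gamma$ violates (Q2). For $v\in\operatorname{An}(\Gamma)\setminus\Gamma$, the set $\operatorname{pa}(v)\cap\Gamma$ lies in the family of a vertex of $\Gamma$, since otherwise Case 1 would apply.

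Make all variables binary. Let $S$ be the set of sinks of $\Gamma$, and let $U=\{q_1,\dots,q_m\}$ list its other vertices in cyclic order. Then $m\ge3$. Each family of a vertex in $\operatorname{An}(S)=\operatorname{An}(\Gamma)$ meets $U$ within a consecutive pair, and every consecutive pair occurs.

Let $\pi_{\alpha\beta\gamma}$ be the marginal coordinate on $\operatorname{An}(S)$ at which $X_U=(\alpha,\beta,\gamma,\dots,\gamma)$ and the other variables are zero. On the model, it is a product of factors that each depend on at most two of $\alpha,\beta,\gamma$. Therefore
$$\prod_{\alpha+\beta+\gamma\text{ even}}\pi_{\alpha\beta\gamma}-\prod_{\alpha+\beta+\gamma\text{ odd}}\pi_{\alpha\beta\gamma}\ \in P_G.$$
Let $f$ be the indicator of the four even patterns. The quartic has value $1$ at $\hat f$.

We check the separation statements of the cycle on $U$. A separator contains at least two vertices. If it meets two of the groups $\{q_1\}$, $\{q_2\}$, $\{q_3,\dots,q_m\}$, its values leave at most one support point of $f$. Otherwise it fixes $\gamma$. Then only $q_1$ and $q_2$ can vary, and they cannot lie on opposite sides. In both cases the matrix has rank at most one. Thus $\hat f$ is spurious. ∎

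**Proposition 5.4.** *If all local DAGs are quasi-perfect but (Q3) fails, then some binary recoding has a spurious table.*

*Proof.* Choose a violation $x,y,a,b,c$ with $c$ least. Put $\varphi_a(0)=x_a$ and $\varphi_a(1)=y_a$, and let every other $\varphi_i$ have constant value $x_i$. The local DAG is now $G_x$ when $X_a=0$, and $G_y$ when $X_a=1$.

These graphs have the same edges at $a$. By minimality of $c$, the vertices $a,b$ have the same set $Z$ of common children in $[c-1]$ in both. Put $W=[c-1]\setminus Z$. By (Q1), no vertex of $W$ has a parent in $Z$ in either graph, and $c$ has no parent in $Z$ in $G_y$.

Let $\pi_{ij}$ be the marginal coordinate at which $X_a=i$, $X_b=j$, and the other variables of $W$ are zero. Obtain $\pi'_j$ from $\pi_{1j}$ by also requiring $X_c=0$. On the model, $\pi_{ij}$ is a product of factors that each depend on at most one of $i,j$, and $\pi'_j/\pi_{1j}$ is independent of $j$. So the prime ideal contains
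$$\pi_{00}\pi'_1-\pi_{01}\pi'_0.$$

Consider the table with entries $1,1,-1$ at
$$(X_a,X_b,X_c)=(0,0,0),\ (1,1,0),\ (1,1,1),$$
with all other variables zero and no other nonzero entries. The quadric has value $1$ there.

The matrix of a CSI statement at this table can have rank two only if the context is all zero, involves neither $a$ nor $b$, and one of the following holds:

- $a$ and $c$ are on opposite sides;
- $b$ and $c$ are on opposite sides;
- $a$ and $b$ are on opposite sides, and $c$ is in the context.

None of these statements is valid. Each is violated by a distribution in the closure of the model in which all unmentioned variables are zero. For the first, take $X_c=X_a$ uniform. For the second, take $X_c=X_b$ uniform. For the third, take $X_a,X_b$ independent and uniform, with $X_c=1$ exactly when $(X_a,X_b)=(0,1)$. Hence the table is spurious. ∎

### 5.3. Proofs of the main theorems

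*Proof of Theorem 1.1.* Recodings of quasi-balanced trees are quasi-balanced, so Theorem 5.2 gives (1)⇒(2). Lemma 2.1 and the validity of $\mathcal J(\mathcal T')$ give (2)⇒(3)⇒(4). Propositions 5.3 and 5.4 give (4)⇒(1). The assertion about balanced trees follows from Proposition 3.1 and Theorem 5.2. ∎

*Proof of Theorem 1.2.* The semigroup of $\psi_0$ consists of the vectors $(N,\nu)$ realized by samples. If demands with bound zero are retained, the reductions in Proposition 4.4 can be chosen to depend only on $\mathcal T$. They form new bounds by sums and maxima. They preserve feasibility in both directions, subject to the numerical comparisons made when discarding demands in Reduction I. The final system is feasible when the marginal counts are nonnegative and every bound on $\mathcal R$ is at most $N$.

Realizability of an integer vector $(N,\nu)$ is therefore equivalent to finitely many inequalities that are invariant under positive scaling. So the semigroup is saturated. Its ring is normal, and it is Cohen–Macaulay by Hochster's theorem [Hoc72]. For a homogeneous ideal, both properties pass from the quotient by an initial ideal to the quotient by the ideal itself [BCRV22, §1.6]. Since $\operatorname{in}(P_{\mathcal T})=I_0$ by Theorem 5.2, the result follows. ∎
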